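# Summary graphs for deep embedding networks: size bounds that hold on every graph

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to embed the nodes of a large graph is to merge them into supernodes, run the embedding method on the summary graph, and restore the result. Existing analyses bound the error of a given summary. They leave open whether a small accurate summary exists.

We prove that one always does. Every undirected graph, sparse or dense, has a single summary that reproduces the node embeddings of all GCNs of depth at most $K$, whatever their widths and weights. Its size depends only on $K$ and on the ratio $\rho$ between the Gaussian width of the normalized features and the accuracy. The size is quasi-polynomial in $K$, whereas directed graphs can require exponential size. For fixed depth the optimal size is $\exp(\Theta(\rho^2))$. For the DeepWalk kernels acting on features, the optimal dependence on the window is polynomial. The GCN summary can be computed in polynomial time, and in near-linear time for fixed $K$ and $\rho$.

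## 1 Introduction

Zhou, Liu, Koutra, Shen and Cheng [1] showed that running DeepWalk, LINE or GCN on a summary with $n_s$ supernodes amounts to replacing the adjacency matrix $\mathbf A$ by a matrix $\mathbf A_r$ of rank at most $n_s$. They bounded the error in terms of $\|\mathbf D^{-1/2}(\mathbf A-\mathbf A_r)\mathbf D^{-1/2}\|_F$ and asked for efficient summarization algorithms.

On sparse graphs this quantity cannot be made small. The normalized adjacency matrix of an unweighted $d$-regular graph has squared Frobenius norm $n/d$ and singular values at most one. The squared error is therefore at least $n/d-n_s$. So the basic question remains: **how many supernodes are needed to preserve the embeddings?** Since the summary is built before training, it must work for all weights at once.

We show that the answer does not grow with the number of nodes or with the hidden dimensions. Our main result, Theorem 4, adds that it is only **quasi-polynomial in the depth**. This does not follow from adding up layerwise errors, and it is false for directed graphs. The proof shows that on an undirected graph it suffices to preserve a Dirichlet energy at logarithmically many layers. Table 1 lists the bounds.

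**Table 1.** Worst-case value of $\log n_s$ for depth or window $K$. Here $\rho=w/\varepsilon\ge3$, where $w$ bounds the Gaussian width of the input signal and $\varepsilon$ is the accuracy.

| Setting | Upper bound | Lower bound (Theorem 5) |
|---|---|---|
| **All GCNs, any depth** | $O(\rho^{26}\log^7(3K\rho))$ (Theorem 4) | $\Omega(\rho^2\log 2K)$ |
| All GCNs, fixed depth | $O(\rho^2)$ (Theorem 1) | $\Omega(\rho^2)$ |
| DeepWalk / LINE kernels on features | $\rho^{O(1)}\log 2K$ (Theorem 3) | $\Omega(\rho^2\log 2K)$ |
| Directed graphs | $O(K^2\rho^2)$ (Theorem 1) | $\Omega(K)$ |

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 proves the upper bounds, then the lower bounds, and then gives the algorithm. Section 5 states what remains open.

## 2 Related Work

**Embedding learning by summarization.** The closest works are [1], whose summary and restoration we use unchanged, and that of Joly and Keriven [2]. The latter derive message-passing guarantees from the restricted spectral approximation of Loukas [3]. Their training theorem assumes that the activation preserves a given subspace of signals, which they can verify only for linear networks. Bollen et al. [4] compress a graph exactly by color refinement, which may leave every node in its own class. None of these results bounds the size of an accurate summary of an arbitrary graph.

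**Size-independent approximation of graphs.** Levie [5] applies the weak regularity lemma of Frieze and Kannan [6] to message passing. Messages are there divided by the number of nodes, so the result concerns dense graphs. Kouchly et al. [7] approximate sparse graphs in a weighted cut norm and run a new architecture on the approximation. Rauchwerger et al. [8] and Amran et al. [9] prove compactness of spaces of attributed graphs on which message passing is continuous, with sparse graphs included in [9]. They use it for generalization and universality. We need a quantitative bound for a quotient of the given graph, with embeddings compared node by node.

**Proof techniques.** Several ingredients are borrowed.

- The stability of Gaussian averages under contractions and convex hulls is standard in learning theory [10].
- Encoding a net by a random projection and decoding it by Kirszbraun's theorem appears in [11].
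- Our error analysis is modeled on Mosco convergence of Dirichlet forms [12] and on variational inequalities for gradient flows [13].
- The main lower bound adapts the de Bruijn and Cramér–Rao arguments of information theory [14].
- The fast algorithm samples neighbors, as GraphSAGE [15] does.

## 3 Preliminary

Table 2 collects the notation. The letters $C,c$ denote positive absolute constants that may change between occurrences.

**Table 2.** Notation.

| Symbol | Meaning |
|---|---|
| $n,\ m,\ f,\ n_s$ | Numbers of nodes, edges, features and supernodes |
| $\mathbf A,\ \mathbf D,\ d_i$ | Adjacency matrix, degree matrix, degree of node $i$ |
| $T,\ \mu$ | Walk matrix $\mathbf D^{-1}\mathbf A$ and the distribution $\mu_i=d_i/\sum_j d_j$ |
| $\Pi,\ \hat T$ | Averaging over supernodes and the summary walk $\Pi T$ |
| $Z,\ H_k,\ \hat H_k$ | Input, and layer $k$ on the original and summary graphs |

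### 3.1 Graph Embedding

The matrix $\mathbf A$ is symmetric and nonnegative, and all degrees are positive. A *signal* is a map $F$ from the nodes to a Euclidean space. We write
$$\langle F,G\rangle=\sum_i\mu_i\,F(i)\cdot G(i),\qquad \|F\|^2=\langle F,F\rangle,\qquad \operatorname{Var}F=\tfrac12\sum_{i,j}\mu_i\mu_j|F(i)-F(j)|^2 .$$
For this inner product, $T$ is self-adjoint and has norm one.

A *network* is a sequence $\phi_0,\phi_1,\dots$ of 1-Lipschitz maps between Euclidean spaces of arbitrary finite dimensions. The maps act node by node, and the network computes
$$H_0=\phi_0(Z),\qquad H_{k+1}=\phi_{k+1}(TH_k).$$
A finite network is continued by identity maps. Let $\mathcal H_k$ be the set of signals $H_k$ computed from $Z$ by all networks. Section 4.4 puts the usual GCN [16] in this form.

The *Gaussian width* of a signal, or of its set of values, is $\omega(F)=\mathbb E\max_i\xi\cdot F(i)$, where $\xi$ is a standard Gaussian vector. It is at most $\sqrt f$ for values in the Euclidean unit ball of $\mathbb R^f$. It is at most $\sqrt{2\log 2f}$ for values in the $\ell_1$ unit ball, such as one-hot features.

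### 3.2 Graph Summarization

A partition of the nodes, with $n_s\times n$ membership matrix $\mathbf P$, defines the summary graph $\mathbf A_s=\mathbf P\mathbf A\mathbf P^{\mathsf T}$. As in [1], supernodes need not be connected. The *size* of the partition is $n_s$.

We identify signals on the summary with *step signals*, meaning signals that are constant on each supernode. The orthogonal projection $\Pi$ onto step signals takes $\mu$-weighted averages. The walk matrix of the summary acts on step signals as $\hat T=\Pi T$. On the summary, a network therefore computes
$$\hat H_0=\phi_0(\Pi Z),\qquad \hat H_{k+1}=\phi_{k+1}(\hat T\hat H_k).$$

**Definition 1.** A partition is *$(K,\varepsilon)$-accurate* if $\|H_k-\hat H_k\|\le\varepsilon$ for every network and every $k\le K$.

Throughout, $K\ge1$, $\omega(Z)\le w$, $0<\varepsilon\le w$ and $\rho=w/\varepsilon$. In proofs of upper bounds we rescale and translate so that $w=1$ and $Z$ has mean zero. Two points at distance $r$ have width $r/\sqrt{2\pi}$. Hence a signal of width at most one has diameter less than $3$ and variance less than $4$.

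### 3.3 Standard tools

We use the minimax theorem and the following results.

- **Sudakov–Fernique inequality** [17]. If $|F(i)-F(j)|\le|G(i)-G(j)|$ for all $i,j$, then $\omega(F)\le\omega(G)$.
- **Sudakov's inequality** [17]. A $\delta$-separated set of width at most one has at most $\exp(C/\delta^2)$ points.
- **Johnson–Lindenstrauss lemma** [17]. Let $0<\gamma<1$, and let a matrix have $r\ge C\gamma^{-2}\log 2M$ rows and independent $N(0,1/r)$ entries. With probability at least $0.99$, it preserves all distances among $M$ given points up to factors $1\pm\gamma$.
- **Kirszbraun's theorem** [18]. A Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant.
- **Type of Schatten norms** [19]. For $p\ge2$, matrices $B_j$ and independent uniform signs $s_j$, we have $\mathbb E\|\sum_js_jB_j\|_{S_p}\le C\sqrt p\,(\sum_j\|B_j\|_{S_p}^2)^{1/2}$.

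## 4 Theoretical analysis

### 4.1 Approximating all networks of a given depth

Our first lemma turns a partition chosen for one network into a random partition that serves all networks.

**Lemma 1.** Every $H\in\mathcal H_k$ has $\omega(H)\le1$. Suppose further that each partition $Q$ in some family has a cost $\ell_Q(H)$ that is linear in the Gram matrix $HH^{\mathsf T}$, and that $\min_Q\ell_Q(H)\le b$ for all $H\in\mathcal H_k$. Then some random partition from the family satisfies $\mathbb E\,\ell_Q(H)\le b$ for all $H\in\mathcal H_k$.

*Proof.* The values of $TH$ lie in the convex hull of those of $H$, so $T$ does not increase width. By Sudakov–Fernique, neither does any $\phi_j$.

Take two networks $\phi,\phi'$ and numbers $a,a'>0$ with $a^2+a'^2=1$. Consider the network with first map $z\mapsto(a\phi_0(z),a'\phi'_0(z))$ and later maps
$$(x,y)\mapsto\big(a\,\phi_j(x/a),\ a'\phi'_j(y/a')\big).$$
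These maps are 1-Lipschitz, and the network computes $(aH_k,a'H'_k)$. Thus the Gram matrices of $\mathcal H_k$ form a convex set. There are finitely many partitions, so the minimax theorem applies. ∎

The second lemma removes the randomness at polynomial cost.

**Lemma 2.** Let $\Pi'$ be the projection of a random partition of size at most $M$, and let $0<\eta\le1$. Some partition of size at most $CM^4/\eta^6$ satisfies, for every signal $F$,
$$\|(I-\Pi)F\|^2\le2\,\mathbb E\|(I-\Pi')F\|^2+4\eta\|F\|^2 .$$

*Proof.* It suffices to treat scalar signals. Draw $r=\lceil10M/\eta^2\rceil$ independent copies $\Pi_1,\dots,\Pi_r$ of $\Pi'$, and let $S$ be their average. In Hilbert–Schmidt norm, $\mathbb E\|S-\mathbb E\Pi'\|_{HS}^2\le M/r$. Fix a sample with $\|S-\mathbb E\Pi'\|_{op}\le\eta$.

Let $U$ be the sum of the ranges of the $\Pi_j$, and let $u_i\in U$ represent evaluation at node $i$ on $U$. The numbers $l_i=\mu_i\|u_i\|^2$ sum to $\dim U\le rM$. Put $\theta=\eta^2/(10rM)$, and make each node with $l_i>\theta$ a singleton. Every other node $i$ draws an independent uniform index $j(i)$. Group these nodes by $j(i)$ and by their supernode in partition $j(i)$. The resulting size is at most $rM/\theta+rM$.

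On $U$, define
$$B=\sum_{i:\,l_i\le\theta}\mu_i\,y_i\otimes y_i,\qquad y_i=(I-\Pi_{j(i)})u_i .$$
Then $\mathbb EB\preceq I-S$. The summands are independent and have Hilbert–Schmidt norms at most $l_i$, so $\mathbb E\|B-\mathbb EB\|_{HS}^2\le\theta rM=\eta^2/10$. Fix the indices so that $B\preceq I-S+\eta I$.

For $F\in U$, take the value $F(i)$ at the singletons chosen above and $(\Pi_{j(i)}F)(i)$ at the other nodes. This defines a step signal at squared distance $\langle F,BF\rangle$ from $F$.

A general signal is $F=F_1+F_2$ with $F_1\in U$ and $F_2\perp U$. Since $SF_2=0$,
$$\|(I-\Pi)F\|^2\le2\langle F_1,BF_1\rangle+2\|F_2\|^2\le2\langle F,(I-S)F\rangle+2\eta\|F\|^2 .$$
Replacing $S$ by $\mathbb E\Pi'$ costs another $2\eta\|F\|^2$. ∎

**Theorem 1.** For every $k$ and $0<\delta\le1$, some partition of size at most $\exp(C/\delta^2)$ satisfies
$$\|(I-\Pi)H\|\le\delta\qquad\text{for all }H\in\mathcal H_k. \tag{1}$$
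Consequently, there is a partition with $\log n_s\le CK^2\rho^2$ such that it and all its refinements are $(K,\varepsilon)$-accurate.

*Proof.* Fix $H\in\mathcal H_k$ and take a maximal $\delta/2$-separated set of its values. Group the nodes by their nearest point in this set. The partition has size at most $\exp(C/\delta^2)$ and satisfies $\|(I-\Pi)H\|^2\le\delta^2/4$.

Lemma 1 gives a random partition with the same bound in expectation for every $H$. Apply Lemma 2 with $\eta=\delta^2/32$ to the centered signals, whose squared norms are at most $4$. This proves (1).

Now suppose a partition satisfies (1) for all $k\le K$. Then $\|H_0-\hat H_0\|\le\delta$. Since $TH_k\in\mathcal H_{k+1}$, Pythagoras' theorem gives, for $k<K$,
$$\|H_{k+1}-\hat H_{k+1}\|^2\le\|(I-\Pi)TH_k\|^2+\|\Pi T(H_k-\hat H_k)\|^2\le\delta^2+\|H_k-\hat H_k\|^2. \tag{2}$$
Property (1) survives refinement. Take $\delta=\varepsilon/\sqrt{K+1}$ and the common refinement of the $K+1$ partitions. ∎

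This proof does not use symmetry. It holds for any stochastic matrix $T$ with a positive stationary distribution $\mu$.

### 4.2 Error analysis

Inequality (2) charges an error at every layer. We now replace it by an estimate that uses the symmetry of $\mathbf A$. Put $L=I-T^2$ and, on step signals, $\hat L=I-\hat T^2$. Define the **energy of a pair** of signals by
$$\mathcal E(F,F')=\sum_{i,j}\mu_iT_{ij}|F(i)-F'(j)|^2=\langle F,LF\rangle+\|F'-TF\|^2. \tag{3}$$
The energy is symmetric in its arguments. It does not increase when one 1-Lipschitz map is applied to both. For step signals $g,g'$ we also have
$$\mathcal E(g,g')=\langle g,\hat Lg\rangle+\|g'-\hat Tg\|^2,\qquad \langle g,Lg\rangle\le\langle g,\hat Lg\rangle. \tag{4}$$
Working with pairs lets us handle eigenvalues near $-1$, so the graph may be bipartite.

The next lemma quantizes a signal with almost no increase in energy.

**Lemma 3.** Let $\omega(H)\le1$ and $0<\delta,\gamma\le1/10$. There is a partition with
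$$\log n_s\le C(\delta\gamma)^{-2}\log\frac K{\delta\gamma}$$
that has step signals $g,g'$ satisfying
$$\|H-g\|\le\delta,\qquad\|TH-g'\|\le\delta,\qquad\mathcal E(g,g')\le(1+\gamma)\langle H,LH\rangle+\delta^2/K .$$

*Proof.* It suffices to obtain the three inequalities with $C\delta,C\gamma$ in place of $\delta,\gamma$. The values of $H$ and $TH$ together have width at most one. Choose a maximal $\delta$-separated subset $N$ of them. For each value $x$, choose $\nu(x)\in N$ within distance $\delta$.

Let $\Gamma$ have $r=\lceil C(\delta\gamma)^{-2}\rceil$ rows and independent $N(0,1/r)$ entries. The variable $|\Gamma x|^2$ has mean $|x|^2$ and standard deviation $\sqrt{2/r}\,|x|^2$. By the inequalities of Minkowski and Chebyshev, $\Gamma$ multiplies any fixed nonnegative combination of squared lengths by at most $1+\gamma$, with probability at least $0.99$. Apply this to
$$\mathcal E(H,TH),\qquad\|H-\nu(H)\|^2,\qquad\|TH-\nu(TH)\|^2 .$$
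With probability at least $0.9$, all three bounds hold and $\Gamma$ also preserves distances in $N$ up to factors $1\pm\gamma$.

Kirszbraun's theorem then gives a map $\psi$ on $\mathbb R^r$, with Lipschitz constant $1/(1-\gamma)$, such that $\psi(\Gamma y)=y$ for $y\in N$. The set $\Gamma N$ lies in the ball of radius $4$ around any of its points. Put $\beta=\delta\sqrt{\gamma/K}$. Let $q$ project onto this ball and then round to a grid of mesh $\beta/\sqrt r$. By a volume comparison, $q$ takes at most $(C/\beta)^r$ values.

For values $x,y$, the map $\kappa=\psi\circ q\circ\Gamma$ satisfies
$$|\kappa(x)-\kappa(y)|\le\frac{|\Gamma(x-y)|+2\beta}{1-\gamma},\qquad|\kappa(x)-x|\le\delta+\frac{|\Gamma(x-\nu(x))|+\beta}{1-\gamma}.$$
Group the nodes by the pair $(q(\Gamma H(i)),\,q(\Gamma TH(i)))$, and set $g=\kappa(H)$, $g'=\kappa(TH)$. The second inequality gives both distance bounds. The first gives the energy bound, because $(s+2\beta)^2\le(1+\gamma)s^2+8\beta^2/\gamma$. ∎

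Along a network, write $a_k=\langle H_k,LH_k\rangle$ and $\hat a_k=\langle\hat H_k,\hat L\hat H_k\rangle$.

**Lemma 4.** For every network,
$$\sum_{k\ge t}a_k\le\operatorname{Var}H_t,\qquad\|LH_k\|^2\le a_k-a_{k+1},\qquad\|\phi_{k+1}(H_k)-TH_{k+1}\|^2\le a_k-a_{k+1}.$$
In particular, $a_k$ is nonincreasing and $a_k\le4/(k+1)$. The same statements hold on the summary.

*Proof.* Both $\operatorname{Var}F$ and $\langle F,LF\rangle=\frac12\sum_{i,j}\mu_i(T^2)_{ij}|F(i)-F(j)|^2$ are nonincreasing under 1-Lipschitz maps. Hence
$$\operatorname{Var}H_{k+1}\le\operatorname{Var}TH_k=\operatorname{Var}H_k-a_k,\qquad a_{k+1}\le\langle TH_k,LTH_k\rangle=a_k-\|LH_k\|^2 .$$
By symmetry of the energy and (3),
$$a_k=\mathcal E(TH_k,H_k)\ge\mathcal E(H_{k+1},\phi_{k+1}(H_k))=a_{k+1}+\|\phi_{k+1}(H_k)-TH_{k+1}\|^2 .$$
These arguments apply to any undirected graph and any starting signal, so they apply to the summary. Finally, $\operatorname{Var}\hat H_0\le\operatorname{Var}Z\le4$. ∎

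For a signal $F$ and a step signal $\hat F$, define the potential
$$\Psi(F,\hat F)=\|F-\hat F\|^2+\|TF-\hat T\hat F\|^2+\langle F,LF\rangle+\langle\hat F,\hat L\hat F\rangle .$$

Given $0<\gamma\le1/10$ and an integer $t_0$ with $1/\gamma\le t_0<K$, divide the layers into blocks by
$$\tau_j=\lfloor\gamma t_j\rfloor,\qquad t_{j+1}=t_j+\tau_j .$$
Let $J$ be the first index with $t_J\ge K$. Since $\tau_j\ge\gamma t_j/2$, we have $J\le C\gamma^{-1}\log(3K/t_0)$. The following theorem needs a hypothesis only at the first layer of each block.

**Theorem 2.** Fix a network and a partition. Suppose that for every $j<J$ there are step signals $g,g'$ with
$$\|H_{t_j}-g\|^2+\|TH_{t_j}-g'\|^2+\tau_j\,\mathcal E(g,g')\le(1+\gamma)\tau_ja_{t_j}+4\delta^2. \tag{5}$$
Run the summary recursion from any step signal $\hat H_{t_0}$. Then, for $t_0\le k\le K$,
$$\|H_k-\hat H_k\|^2\le\Psi(H_{t_0},\hat H_{t_0})+C\gamma\big(1+\operatorname{Var}\hat H_{t_0}+t_0\hat a_{t_0}\big)+4J\delta^2 .$$

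*Proof.* Write $\Psi_k=\Psi(H_k,\hat H_k)$.

*Step 1: the potential.* The stochastic matrices $T$ and $\Pi T$ both preserve $\mu$. Expanding squares therefore gives
$$\Psi(F,\hat F)=\|F-\hat F\|^2+\sum_{i,u,v}\mu_iT_{iu}(\Pi T)_{iv}|F(u)-\hat F(v)|^2 .$$
So applying $\phi_{k+1}$ to both arguments does not increase $\Psi$, and $\Psi_{k+1}\le\Psi(TH_k,\hat T\hat H_k)$. Also, $T$ does not increase the quadratic form of $L$, and $\hat T$ does not increase that of $\hat L$. It follows that
$$\Psi_{k+1}-\Psi_k\le\|T^2H_k-\hat T^2\hat H_k\|^2-\|H_k-\hat H_k\|^2. \tag{6}$$

*Step 2: carrying (5) through a block.* Let $t=t_j$ and $\tau=\tau_j$. Put $\alpha=a_t-a_{t+\tau}$ and $\hat\alpha=\hat a_t-\hat a_{t+\tau}$. Starting from $(g_t,g'_t)=(g,g')$, define step signals
$$(g_{k+1},g'_{k+1})=\big(\phi_{k+1}(g'_k),\ \phi_{k+1}(g_k)\big).$$
Their energy is nonincreasing. Let $r_k^2=\|H_k-g_k\|^2+\|TH_k-g'_k\|^2$. The last inequality of Lemma 4 gives $r_{k+1}\le r_k+\sqrt{a_k-a_{k+1}}$. By Cauchy–Schwarz, $r_k^2\le2r_t^2+2\tau\alpha$ for $t\le k<t+\tau$. Together with (5), this yields
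$$\frac{\|H_k-g_k\|^2}{2\tau}+\mathcal E(g_k,g'_k)-a_k\le\gamma a_t+\frac{4\delta^2}\tau+2\alpha. \tag{7}$$

*Step 3: one layer.* The right side of (6) equals
$$2\langle\hat H_k-H_k,LH_k\rangle+2\langle g_k-\hat H_k,\hat L\hat H_k\rangle+2\langle H_k-g_k,\hat L\hat H_k\rangle+\|LH_k-\hat L\hat H_k\|^2 .$$
Both $L$ and $\hat L$ are positive semidefinite. Using (4), we bound the first three terms by
$$\begin{aligned}
2\langle\hat H_k-H_k,LH_k\rangle&\le\langle\hat H_k,L\hat H_k\rangle-a_k\le\hat a_k-a_k,\\
2\langle g_k-\hat H_k,\hat L\hat H_k\rangle&\le\langle g_k,\hat Lg_k\rangle-\hat a_k\le\mathcal E(g_k,g'_k)-\hat a_k,\\
2\langle H_k-g_k,\hat L\hat H_k\rangle&\le\frac{\|H_k-g_k\|^2}{2\tau}+2\tau\|\hat L\hat H_k\|^2 .
\end{aligned}$$
The fourth term is at most $2\|LH_k\|^2+2\|\hat L\hat H_k\|^2$. The terms $\hat a_k$ cancel, so (7) and Lemma 4 give
$$\Psi_{k+1}-\Psi_k\le\gamma a_t+\frac{4\delta^2}\tau+2\alpha+2(a_k-a_{k+1})+4\tau(\hat a_k-\hat a_{k+1}).$$

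*Step 4: summation.* These upper bounds are nonnegative. Their sum over the block is at most
$$\gamma\tau a_{t+\tau}+4\delta^2+5\tau\alpha+4\tau\hat\alpha .$$
Over all blocks, the terms $\tau a_{t+\tau}$ sum to at most $\sum_ka_k\le4$. Since $\tau\le\gamma k$ throughout a block, the terms $\tau\hat\alpha$ sum to at most
$$\gamma\sum_{k\ge t_0}k(\hat a_k-\hat a_{k+1})\le\gamma\Big(t_0\hat a_{t_0}+\sum_{k>t_0}\hat a_k\Big)\le\gamma\big(t_0\hat a_{t_0}+\operatorname{Var}\hat H_{t_0}\big).$$
In the same way, the terms $\tau\alpha$ sum to at most $8\gamma$. The theorem follows because $\|H_k-\hat H_k\|^2\le\Psi_k$. ∎

### 4.3 Approximating DeepWalk / LINE

The kernels of DeepWalk in [1] are $\mathcal K_k(\mathcal G)=T^k\mathbf D^{-1}$, and LINE is the case $k=1$. The restored kernel is $\mathbf P^{\mathsf T}\mathcal K_k(\mathcal G_s)\mathbf P$. We compare the two kernels by their action on the features:
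$$\big(\mathcal K_k(\mathcal G)-\mathbf P^{\mathsf T}\mathcal K_k(\mathcal G_s)\mathbf P\big)\mathbf DZ=T^kZ-\hat T^k\Pi Z .$$

**Theorem 3.** Some partition with $\log n_s\le C\rho^C\log2K$ satisfies $\|T^kZ-\hat T^k\Pi Z\|\le\varepsilon$ for all $k\le K$.

*Proof.* Let $\gamma=c\varepsilon^4$. We first fix $k\le K$ and find a partition with $\log n_s\le\gamma^{-C}\log2K$ such that it and all its refinements satisfy
$$\|T^kZ-\hat T^k\Pi Z\|^2\le C\gamma. \tag{8}$$
For $k\le4/\gamma^2$, use Theorem 1. Otherwise choose an even $t\in[\gamma k/2,\gamma k]$, and form blocks from $t_0=t$ up to $k$. Their number is $J\le C\gamma^{-1}\log(6/\gamma)$. Put $\delta^2=\gamma/J$. Apply Lemma 3 to each $T^{t_j}Z$ and take the common refinement. It has the claimed size, and (5) holds for the network of identity maps.

Let $g,g'$ be the step signals obtained for $T^tZ$. They have $\mathcal E(g,g')\le9/t$. By (4), both $\langle g,\hat Lg\rangle$ and $\|g'-\hat Tg\|^2$ are at most $9/t$, so $\Psi(T^tZ,g)\le C\gamma$. Put $r=k-t$. Theorem 2, started from $g$, gives $\|T^kZ-\hat T^rg\|^2\le C\gamma$.

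It remains to bound
$$\hat T^k\Pi Z-\hat T^rg=(\hat T^k-\hat T^r)\Pi Z+\hat T^r\Pi(I-T^t)Z+\hat T^r\Pi(T^tZ-g).$$
The first term has norm at most $2t/r$, because $x^r(1-x^t)\le t/r$ on $[0,1]$ and $t$ is even. The last has norm at most $\delta$. For the middle term, let $h$ be a step signal. Since $(1-x^t)^2\le t(1-x^2)$ on $[-1,1]$, (4) gives
$$\|(I-T^t)\hat T^rh\|^2\le t\,\langle\hat T^rh,\hat L\hat T^rh\rangle\le\frac tr\|h\|^2 .$$
Taking adjoints bounds the middle term by $2\sqrt{t/r}$. As $t/r\le2\gamma$, this proves (8).

Now group the indices $k\le K$ by parity and by the value of $\lfloor\|T^kZ\|^2/\gamma\rfloor$. There are at most $C/\gamma$ groups. By a common refinement, enforce (8) at the first index $k'$ and the last index $k''$ of each group. For a self-adjoint contraction $S$ and any $k$ in the group, the spectral theorem gives
$$\|S^{k'}F-S^kF\|^2\le\|S^{k'}F\|^2-\|S^{k''}F\|^2 .$$
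The right side is at most $\gamma$ for $(S,F)=(T,Z)$. By (8), it is at most $C\sqrt\gamma$ for $(S,F)=(\hat T,\Pi Z)$. The squared error at every $k$ is therefore at most $C\sqrt\gamma\le\varepsilon^2$. ∎

### 4.4 Approximating GCN

For nonlinear networks, one partition must satisfy (5) for all choices of the layer maps. Lemma 2 gives no control of the energy, because it lets adjacent nodes choose different partitions. We use a common refinement of a few random partitions instead.

**Theorem 4 (main theorem).** Every weighted undirected graph, with any input signal of Gaussian width at most $w$, has a $(K,\varepsilon)$-accurate partition with
$$\log n_s\le C\min\big\{K^2\rho^2,\ \rho^{26}\log^7(3K\rho)\big\},\qquad\rho=w/\varepsilon\ge1 .$$

*Proof.* The first bound is Theorem 1. For the second, put $\gamma=c\varepsilon^2$, $t_0=\lceil1/\gamma\rceil$ and $\lambda=\log(3K\rho)$. If $K\le t_0$, the first bound implies the second. Otherwise form the blocks of Theorem 2 and put $\delta^2=\gamma/J$. Then $J\le C\lambda/\gamma$ and $\delta^{-2}\le C\lambda/\gamma^2$.

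Fix a block with first layer $t$ and length $\tau$. Give pairs of signals the direct-sum norm. For a partition $Q$ and a pair $F$, define
$$\Theta_Q(F)=\min_G\big\{\|F-G\|^2+\tau\,\mathcal E(G)\big\},$$
where $G$ ranges over pairs of step signals. Refining $Q$ can only decrease $\Theta_Q$.

Let $\Lambda_Q\succeq0$ represent $\mathcal E$ on scalar step pairs, and let $\Pi_Q$ project onto these pairs. Solving the quadratic problem in each coordinate gives
$$\Theta_Q(F)=\|F\|^2-\langle F,B_QF\rangle,\qquad B_Q=\Pi_Q(I+\tau\Lambda_Q)^{-1}\Pi_Q .$$
Here $0\preceq B_Q\preceq I$, and the rank of $B_Q$ is at most twice the size of $Q$.

The cost
$$\ell_Q(H)=\Theta_Q(H,TH)-(1+\gamma)\tau\langle H,LH\rangle$$
is linear in $HH^{\mathsf T}$ and invariant under translations of $H$. By Lemma 3, each $H\in\mathcal H_t$ has cost at most $3\delta^2$ for some partition of size at most $M=\lceil\exp(C\gamma^{-4}\lambda^2)\rceil$. Lemma 1 gives a random such partition with $\mathbb E\,\ell_Q(H)\le3\delta^2$ for all $H\in\mathcal H_t$.

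Draw independent copies $Q_1,\dots,Q_r$. Symmetrization and the Schatten type inequality, with $p=2+\log2M$, give
$$\mathbb E\Big\|\frac1r\sum_{i=1}^rB_{Q_i}-\mathbb EB_Q\Big\|_{op}\le C\sqrt{\frac pr}\,(2M)^{1/p}\le C\sqrt{\frac{\log M}r}.$$
For $r=\lceil C\delta^{-4}\log M\rceil$, some sample makes this norm at most $\delta^2/8$. Let $Q^*$ be the common refinement of that sample. After centering $H$ we have $\|(H,TH)\|^2\le8$, so
$$\ell_{Q^*}(H)\le\frac1r\sum_i\ell_{Q_i}(H)\le4\delta^2\qquad\text{for all }H\in\mathcal H_t .$$
This is (5), for all networks at once.

Take the common refinement of the partitions $Q^*$ over all blocks. Refine it further by the partition of Theorem 1 for depth $t_0+1$ and accuracy $\sqrt\gamma$. The result has
$$\log n_s\le Jr\log M+C\gamma^{-3}\le C\gamma^{-13}\lambda^7 .$$

For every network, the first two terms of $\Psi(H_{t_0},\hat H_{t_0})$ are at most $\gamma$ each. For the second term, apply Theorem 1 with $\phi_{t_0+1}$ replaced by the identity. Lemma 4 bounds the other two terms by $4\gamma$ each. Moreover, $\operatorname{Var}\hat H_{t_0}$ and $t_0\hat a_{t_0}$ are at most $4$.

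Theorem 2 now gives $\|H_k-\hat H_k\|^2\le C\gamma\le\varepsilon^2$ for $t_0\le k\le K$. Theorem 1 covers the earlier layers. ∎

We translate this into the notation of [1]. Let $\mathbf A$ include the self-loops of GCN, and add no further loops to $\mathbf A_s$. With $\sigma$ the ReLU, GCN computes
$$\mathbf E^{(0)}=\mathbf X,\qquad\mathbf E^{(k+1)}=\sigma\big(\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2}\mathbf E^{(k)}\mathbf W^{(k)}\big).$$
The restoration matrix has $\mathbf R(i,p)=(d_i/d_p^{(s)})^{1/2}$ if node $i$ lies in the supernode $p$ of degree $d_p^{(s)}$, and $\mathbf R(i,p)=0$ otherwise. On the summary, the same weights and the input $\mathbf R^{\mathsf T}\mathbf X$ produce $\mathbf E_s^{(k)}$. Let $\bar d$ be the average degree.

**Corollary 1.** Apply Theorem 4 to $Z=\sqrt{\bar d}\,\mathbf D^{-1/2}\mathbf X$. For all $k\le K$, all hidden dimensions and all weights,
$$\frac1{\sqrt n}\big\|\mathbf E^{(k)}-\mathbf R\mathbf E_s^{(k)}\big\|_F\le\varepsilon\prod_{l<k}\|\mathbf W^{(l)}\|_2 .$$

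*Proof.* By positive homogeneity we may assume that every weight matrix has norm one. Take $\phi_0$ to be the identity and $\phi_{l+1}(h)=\sigma(h\mathbf W^{(l)})$. ReLU commutes with positive diagonal scalings, so
$$H_k=\sqrt{\bar d}\,\mathbf D^{-1/2}\mathbf E^{(k)},\qquad\hat H_k=\sqrt{\bar d}\,\mathbf D^{-1/2}\mathbf R\mathbf E_s^{(k)} .$$
Since $\mu_i\bar d/d_i=1/n$, the left side of the claim equals $\|H_k-\hat H_k\|$. ∎

For feature rows of $\ell_1$ norm at most one, we may take $w^2=2(\bar d/d_{\min})\log2f$. For networks with mean aggregation, Theorem 4 applies directly to $Z=\mathbf X$, and no degree ratio appears.

**Corollary 2.** Consider a loss $\frac1n\sum_i\ell_i(\mathbf E^{(K)}(i))$ with 1-Lipschitz functions $\ell_i$, and any class of weights with $\prod_l\|\mathbf W^{(l)}\|_2\le B$. Weights that minimize the loss of $\mathbf R\mathbf E_s^{(K)}$ over this class are within $2\varepsilon B$ of optimal on the original graph.

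*Proof.* By Corollary 1 and Cauchy–Schwarz, the two losses differ by at most $\varepsilon B$ throughout the class. ∎

The summary depends on neither the labels nor the loss, so **one summary serves all such training tasks**.

### 4.5 Lower bounds

The following bounds already hold for identity weights. They therefore apply to both Theorem 3 and Theorem 4.

**Theorem 5.** Let $K\ge1$ and $\rho\ge3$.

1. There are a regular undirected graph with self-loops, an accuracy $\varepsilon$ and a signal with $\omega(Z)\le\rho\varepsilon$ such that $\|T^KZ-\hat T^K\Pi Z\|\le\varepsilon$ forces $\log n_s\ge c\rho^2\log2K$.
2. There is a directed cycle with features in $\{0,1\}$ on which every $(K,1/4)$-accurate partition has $n_s\ge2^{0.18K}$.

*Proof.* (1) Put $\varepsilon=1/2$, $r=\lfloor\rho^2/8\rfloor$ and $b=\lceil10\sqrt K\rceil$. The nodes are the points of $\mathbb Z_b^r$. Join two nodes, possibly equal, if every coordinate of their difference lies in $\{-1,0,1\}$. Let
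$$\chi_j(y)=e^{2\pi\mathrm iy_j/b},\qquad Z=r^{-1/2}(\chi_1,\dots,\chi_r).$$
The values of $Z$ are unit vectors in $\mathbb C^r=\mathbb R^{2r}$, so $\omega(Z)\le\sqrt{2r}\le\rho\varepsilon$. The signal $Z$ is an eigenvector of $T$ with eigenvalue $(1+2\cos(2\pi/b))/3\ge1-14/b^2$. The $K$-th power of this eigenvalue is at least $0.86$.

Suppose $g=\hat T^K\Pi Z$ is within $1/2$ of $T^KZ$. Using (4) and Lemma 4 for the second inequality, we get
$$\sum_j|\mathbb E\,g_j\bar\chi_j|\ge\frac{\sqrt r}3,\qquad\langle g,Lg\rangle\le\frac{\operatorname{Var}Z}{K+1}\le\frac C{b^2}. \tag{9}$$
Here $\mathbb E$ averages over a uniform node $y$. We show that (9) forces the supernodes to carry information at every spatial scale.

Write $\partial_jF(y)=F(y+e_j)-F(y)$. Let $Y_t$ be the stationary continuous-time walk with generator $\Delta=-\sum_j\partial_j^*\partial_j$. For a supernode $S$, put $p_S=e^{t\Delta}\mathbf 1_S$. The entropy $h(t)=-\sum_S\mathbb E\,p_S\log p_S$ lies in $[0,\log n_s]$, and
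$$h'(t)=\sum_{S,j}\mathbb E\big[\partial_jp_S\,\partial_j\log p_S\big]\ge\sum_{S,j}\mathbb E\,\frac{(\partial_jp_S(y))^2}{p_S(y)+p_S(y+e_j)} .$$
Let $u=e^{t\Delta}g=\sum_Sp_S\,g(S)$. Since $\sum_S\partial_jp_S=0$, we have
$$\partial_ju_j(y)=\sum_S\partial_jp_S(y)\,\big(g_j(S)-g_j(y)\big).$$
By Cauchy–Schwarz,
$$\Big(\sum_j\mathbb E|\partial_ju_j|\Big)^2\le h'(t)\Big(3\,\mathbb E|g(Y_0)-g(Y_t)|^2+2\sum_j\mathbb E|\partial_jg_j|^2\Big). \tag{10}$$

We estimate both sides in the Fourier basis. Suppose a character has eigenvalues $x_j\in[0,4]$ under $\partial_j^*\partial_j$, and put $x=\sum_jx_j$. Its eigenvalue under $L$ is
$$1-\prod_j(1-x_j/3)^2\ge1-e^{-x/5}.$$
For $t\ge1$, both $1-e^{-tx}$ and each $x_j$ are at most $Ct(1-e^{-x/5})$. By (9), the last factor in (10) is therefore at most $Ct/b^2$.

On the other side, for $t\le b^2$,
$$\mathbb E|\partial_ju_j|\ge|\mathbb E\,(\partial_ju_j)\bar\chi_j|=2\sin(\pi/b)\,e^{-4t\sin^2(\pi/b)}\,|\mathbb E\,g_j\bar\chi_j|\ge\frac cb\,|\mathbb E\,g_j\bar\chi_j| .$$
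So the left side of (10) is at least $cr/b^2$. Hence $h'(t)\ge cr/t$ on $[1,b^2]$. Integrating gives $\log n_s\ge cr\log b^2\ge c\rho^2\log2K$.

(2) Label a directed cycle of length $2^K$ by a binary de Bruijn sequence. At a uniform node, the values $TZ,\dots,T^KZ$ are independent uniform bits. Each is within $1/4$ of a step signal. Rounding that signal predicts the bit from the supernode with error probability at most $1/4$. The binary entropy of $1/4$ is less than $0.82$, so $K\le\log_2n_s+0.82K$. ∎

Adding a constant vector to $Z$ in part 1 makes it nonnegative without changing its width or the errors. ReLU then acts as the identity on both graphs, so the bound holds for the usual GCN.

### 4.6 Computing the summary

**Theorem 6.** Given rational inputs $\mathbf A,Z,w,\varepsilon$ and the depth $K$, a partition as in Theorem 4 can be found with probability at least $2/3$:

1. in time polynomial in the input length, $K$ and $\rho$;
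2. if the input numbers have $O(\log n)$ bits, in time
$$\Big((m+nf)(2K\rho)^C+f\exp\big((2K\rho)^C\big)\Big)\log^Cn .$$

*Proof.* (1) The only nonconstructive step is the minimax argument in Lemma 1. Indeed, the partition of Lemma 3 needs only $\Gamma$ and $q$, not the extension $\psi$. Lemma 2 is needed only when $M<n$. Each random choice succeeds with constant probability, and can be tested by evaluating a cost or a matrix norm.

For a Gram matrix $G$, let $D_G(i,i')=G_{ii}+G_{i'i'}-2G_{ii'}$. Put $\zeta=1/((K+1)^2n)$. Let $\mathcal C$ consist of the tuples $(G_0,\dots,G_k)$ of positive semidefinite matrices, with diagonal entries at most $9$, that satisfy entrywise
$$D_{G_0}\le D_{ZZ^{\mathsf T}}+\zeta,\qquad D_{G_{j+1}}\le D_{TG_jT^{\mathsf T}}+\zeta .$$
Every network gives a point of $\mathcal C$, once each layer is translated to vanish at a fixed node. Such translations do not change our costs.

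Conversely, for any point of $\mathcal C$, a signal with Gram matrix $G_k$ has width at most $2$. To see this, note that adding $\zeta$ to all squared distances amounts to appending orthogonal vectors of length $\sqrt{\zeta/2}$. This adds at most $\sqrt{\zeta\log n}$ to the width at each layer. After adjusting constants, our constructions for a single signal thus answer each point of $\mathcal C$ with a partition whose cost is at most half the required bound.

Run online projected gradient ascent on $\mathcal C$, answering each iterate with such a partition. The regret after $N$ rounds is at most $C\sqrt N$ times the diameter of $\mathcal C$ times the largest gradient norm [20]. The diameter and the gradient norms are polynomial in $n$ and $K$. After polynomially many rounds, the uniform distribution on the answers therefore satisfies the conclusion of Lemma 1.

The set $\mathcal C$ is convex, has a polynomial-time separation oracle, and contains the ball of radius $\zeta/8$ around the tuple $G_j=(\zeta/4)I$. The ellipsoid method thus computes the projections to exponentially small error in polynomial time [21].

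(2) We first build an accurate summary of size at most $\exp((2K\rho)^C)$. Let $\delta=c\varepsilon/K^2$. We construct partitions $Q_0,\dots,Q_K$, each of size at most $M=\exp(\delta^{-C})$, with projections $\Pi_k$. Define auxiliary signals
$$\tilde H_0=\phi_0(\Pi_0Z),\qquad\tilde H_k=\phi_k(\Pi_kT\tilde H_{k-1}).$$
They have width at most one, as in Lemma 1. We will ensure, for all networks, that
$$\|(I-\Pi_0)Z\|\le\delta,\qquad\|(I-\Pi_k)T\tilde H_{k-1}\|\le2\delta. \tag{11}$$
The random projection and grid of Lemma 3, applied to $Z$ with $\gamma=1/10$, give $Q_0$.

Given $Q_{k-1}$, each node $i$ samples $s=\lceil18/\delta^2\rceil$ independent neighbors from row $i$ of $T$ and records their supernodes. Let $p_i$ be the distribution of a sampled supernode, and let $\hat p_i$ be the empirical distribution. Put $\theta=1/(40Ks^2M^2)$. Make the nodes with $\mu_i>\theta$ singletons, and group the others by their records. This gives a partition $Q'$ of size at most $M^s+1/\theta$, with projection $\Pi'$.

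The matrix
$$Y=\sum_{i:\,\mu_i\le\theta}\mu_i(\hat p_i-p_i)(\hat p_i-p_i)^{\mathsf T}$$
satisfies $\mathbb E\|Y-\mathbb EY\|_F^2\le4\theta$. So $\|Y-\mathbb EY\|_F\le1/(sM)$ except with probability $1/(10K)$. For any network, translate $\tilde H_{k-1}$ so that its values have length at most $3$. Their Gram matrix $G$, indexed by supernodes, has $\|G\|_F\le9M$. Hence
$$\|(I-\Pi')T\tilde H_{k-1}\|^2\le\operatorname{tr}(YG)\le\operatorname{tr}\big((\mathbb EY)G\big)+\frac9s\le\frac{18}s\le\delta^2 .$$

The signals $\Pi'T\tilde H_{k-1}$ arise from $\Pi_0Z$ by alternating 1-Lipschitz maps with fixed stochastic matrices between sets of supernodes. Each matrix is computed in one pass over the edges. The proofs of Lemma 1, inequality (1) and part 1 apply unchanged to such rectangular matrices. Working only on these small sets, they produce a coarsening $Q_k$ of $Q'$, of size at most $\exp(C/\delta^2)$, with $\|(\Pi'-\Pi_k)T\tilde H_{k-1}\|\le\delta$. This proves (11).

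By (11), $\|H_k-\tilde H_k\|\le(2k+1)\delta$. The common refinement of $Q_0,\dots,Q_K$ therefore satisfies (1) with error $(2K+1)\delta$ at every depth up to $K$. By (2), it is $(K,\varepsilon/2)$-accurate.

Finally, apply part 1 to this summary with accuracy $\varepsilon/2$. Its input signal has width at most one. A summary of a summary is a summary of the original graph, and the two errors add. ∎

## 5 Conclusion

Every undirected graph has a summary that preserves the embeddings of all GCNs up to a given depth, with size governed only by the depth and by the ratio of feature width to accuracy. The size is quasi-polynomial in the depth, and the summary can be computed in polynomial time. The dependence on $\rho$ is optimal at fixed depth, up to the constant in the exponent. For the DeepWalk kernels on features, polynomial growth in the window is both necessary and sufficient.

For nonlinear networks, a gap remains between the lower bound $\log K$ and the upper bound $\log^7K$ on $\log n_s$. We have not optimized the exponents, and the worst-case sizes are too large for direct practical use. Theorem 3 also does not cover the entrywise logarithm and the factorization used by DeepWalk. The main open question is **whether summaries of size polynomial in the depth suffice for all GCNs**.
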